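# The Price of Unknown Co-Regionalization Matrices in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much regret is added in Bayesian optimization when the kernel depends linearly on $p$ unknown continuous parameters, as in a linear model of co-regionalization. For a known kernel with information gain $\gamma$, the Bayesian regret after $T$ evaluations is at most $\sqrt{T\gamma}$ up to logarithmic factors. We show that Thompson sampling with a hyper-prior loses at most a further factor $p\exp\big(\tfrac12\sqrt{\log\gamma\,\log(p+1)}\big)$, again up to logarithmic factors. The result holds for arbitrary base kernels and for feasible sets that depend on past observations. We also prove a lower bound for all algorithms that matches the exponential term, including the constant $\tfrac12$. Hence the price is $\gamma^{o(1)}$ whenever $p=\gamma^{o(1)}$, but no polynomial in $p$ and $\log T$ bounds it.

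**Keywords:** Gaussian Processes, Bayesian Optimization, Multi-Task Gaussian Processes, Thompson Sampling, Regret Bounds

## 1. Introduction

Tuning a controller or an experiment is expensive, because every trial occupies the real system. Bayesian optimization (BO) reduces the number of trials by modeling the objective with a Gaussian process (GP). Simulations and related tasks can be included through a multi-task kernel, see Swersky et al. (2013). A common choice is the linear model of co-regionalization (LMC), which attaches one task covariance matrix to each of several base kernels, see Álvarez et al. (2012). If the kernel is known, the regret after $T$ evaluations is $\widetilde O(\sqrt{T\gamma})$, where $\gamma$ is the maximum information gain, see Srinivas et al. (2010) and Russo and Van Roy (2014).

In applications the co-regionalization matrices are unknown, and Hvarfner et al. (2026) show that they are difficult to infer. Regret guarantees for general unknown GP priors are available for a finite set $P$ of candidates. Ziomek et al. (2025) obtain $\widetilde O(\sqrt{|P|T\gamma})$ with feasible sets that may change over time. Sandberg and Haghir Chehreghani (2025) analyze the hyper-prior Thompson sampling of Lu et al. (2023), with a bound that contains a term $|P|\sqrt T$. Both bounds are vacuous for a fine grid over $p$ continuous parameters, which has $T^{\Theta(p)}$ points. Other work treats functions of bounded norm in a reproducing kernel Hilbert space, see Berkenkamp et al. (2019), or plug-in covariance estimates on a fixed domain, see Wang (2026).

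A tool for a continuum of kernels comes from safe BO. Lübsen and Eichler (2025, 2026) transport the posterior mean for matrices $\Sigma$ into the feature space of nominal matrices $\Sigma'$ and obtain

$$|\mu_\Sigma(x)-\mu_{\Sigma'}(x)|\le \nu\,\sigma_{\Sigma'}(x). \tag{1}$$

Here $\nu$ is the distance between the two means in the posterior norm. They do not study regret. Since $\nu$ can be of order $\sqrt\gamma$, a confidence bound argument based on (1) gives the rate $\gamma\sqrt T$. For rough Matérn kernels this rate is not sublinear. To our knowledge, it has been open where the regret lies between $\sqrt{T\gamma}$ and $\gamma\sqrt T$, and whether $p$ unknown parameters cost only a factor polynomial in $p$.

This manuscript answers both questions. Inequality (1) encloses the transported means in a ball. We show that they also lie close to a subspace whose dimension is only moderately larger than $\gamma$. When $p$ grows faster than every power of $\log\gamma$ and slower than every power of $\gamma$, and $\gamma^3\le T\le\gamma^{O(1)}$, this leads to the optimal worst-case regret

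$$\sqrt{T\gamma}\;\exp\Big(\big(\tfrac12+o(1)\big)\sqrt{\log p\,\log\gamma}\Big). \tag{2}$$

Thompson sampling attains (2). For fixed $p$, it retains the known-kernel rate up to logarithmic factors.

## 2. Preliminaries

Throughout, $C$ denotes absolute constants, and subscripts indicate further dependencies.

### 2.1 The Linear Model of Co-Regionalization

A point $x=(s,a)\in\mathcal X$ consists of an input $s$ and a task $a\in\{1,\dots,u\}$. For base kernels $k_1,\dots,k_H$ and a tuple $\Sigma=(\Sigma_1,\dots,\Sigma_H)$ of positive semidefinite matrices, the LMC kernel is

$$K_\Sigma\big((s,a),(s',a')\big)=\sum_{i=1}^H[\Sigma_i]_{a,a'}\,k_i(s,s').$$

Fix a positive definite nominal tuple $\Sigma'$ and feature maps $\varphi_i$ of the base kernels. Define

$$\varphi(s,a)=\bigoplus_i \Sigma_i'^{1/2}e_a\otimes\varphi_i(s),\qquad S_\Sigma=\bigoplus_i\big(\Sigma_i'^{-1/2}\Sigma_i\Sigma_i'^{-1/2}\big)\otimes I .$$

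Then $K_\Sigma(x,x')=\langle\varphi(x),S_\Sigma\varphi(x')\rangle$. The operator $S_\Sigma$ is linear in $\Sigma$. It equals $L^\star L$ for the transport operator $L$ of Lübsen and Eichler (2026).

Consider points $x_1,\dots,x_N$ with observations $y\in\mathbb R^N$ and unit noise variance. Let $\Phi=[\varphi(x_1),\dots,\varphi(x_N)]$, $\Lambda=\Phi\Phi^\star$ and $\Gamma_\Sigma=\Phi^\star S_\Sigma\Phi$. With $z_\Sigma=\Phi(I+\Gamma_\Sigma)^{-1}y$, the posterior mean is $\mu_\Sigma(x)=\langle\varphi(x),m_\Sigma\rangle$, where

$$m_\Sigma=S_\Sigma z_\Sigma,\qquad z_\Sigma=\Phi y-\Lambda m_\Sigma. \tag{3}$$

### 2.2 Regret and Thompson Sampling

In round $t=1,\dots,T$, with $T\ge3$, a finite feasible set $\mathcal X_t\subset\mathcal X$ is revealed. It may be any function of the past evaluations. The algorithm selects $x_t\in\mathcal X_t$ and observes $y_t=f(x_t)+\epsilon_t$ with independent standard normal noise. The Bayesian regret is

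$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f(x)-f(x_t)\Big).$$

This protocol includes a fixed domain and data-dependent safe sets. Prescribed evaluations of a supplementary task correspond to singleton sets.

**Assumption 1.** The tuple $\Sigma$ is drawn from a known hyper-prior, and $f$ given $\Sigma$ is a separable centered GP with kernel $K_\Sigma$. Furthermore:

1. The support of the hyper-prior lies in an affine space of dimension at most $p$, where $p\ge1$. On the support, $0\preceq\Sigma_i\preceq\Sigma_i'$ for all $i$.
2. $K_{\Sigma'}(x,x)\le1$, and $\gamma\in[2,T]$ bounds $\frac12\log\det(I+\Gamma_{\Sigma'})$ for every choice of $T$ points.
3. A number $\beta\ge\log T$ satisfies $|\mathcal X_t|\le e^\beta$ and $\mathbb E[\sup_x|f(x)|\mid\Sigma]\le\sqrt\beta$.

One can always take $p=Hu(u+1)/2$, and singular matrices are allowed. For a finite domain, $\beta=\max\{\log T,\,2\log(2|\mathcal X|)\}$ is sufficient.

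*Thompson sampling* draws a tuple from the hyper-posterior, draws a function from the corresponding GP posterior, and evaluates its maximizer over $\mathcal X_t$. Ties are broken by a fixed rule.

### 2.3 Error Bounds for Uncertain Matrices

We recall two comparisons from Lübsen and Eichler (2026) in the form needed below. The first goes back to Capone et al. (2022). The posterior variance is

$$\sigma^2_\Sigma(x)=\min_{c\in\mathbb R^N}\ \|S_\Sigma^{1/2}(\varphi(x)-\Phi c)\|^2+\|c\|^2 .$$Since $0\preceq S_\Sigma\preceq I$, it follows that $\sigma^2_\Sigma(x)\le\sigma^2_{\Sigma'}(x)=\langle\varphi(x),(I+\Lambda)^{-1}\varphi(x)\rangle$.

For the second, put $w_\Sigma=(S_\Sigma-I)z_\Sigma$ and $\psi(x)=(I+\Lambda)^{-1}\varphi(x)$. By (3), $(I+\Lambda)m_\Sigma=\Phi y+w_\Sigma$, and $w_{\Sigma'}=0$. Therefore

$$\mu_\Sigma(x)-\mu_{\Sigma'}(x)=\langle\psi(x),w_\Sigma\rangle,\qquad\|\psi(x)\|\le\sigma_{\Sigma'}(x). \tag{4}$$

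This implies a bound of the form (1) with $\nu=\|w_\Sigma\|$.

Finally, $\sum_t\log(1+\sigma^2_{\Sigma'}(x_t))=\log\det(I+\Gamma_{\Sigma'})$, where each variance uses the preceding rounds, see Srinivas et al. (2010). Hence

$$\sum_{t=1}^T\sigma^2_{\Sigma'}(x_t)\le3\gamma. \tag{5}$$

## 3. Thompson Sampling for LMCs

### 3.1 The Set of Posterior Means

We call a pair $(D,\rho)$ *admissible* if every data set with at most $T$ points has a subspace $V$ of dimension at most $D$ such that

$$\operatorname{dist}(w_\Sigma,V)\le\rho\,\|m_\Sigma\|\quad\text{for all $\Sigma$ in the support.}$$

Let $N_j=\binom{p+j}{j}$ be the number of monomials of degree at most $j$ in $p$ variables. Power series are a known way to approximate solutions of equations with affine parameters, see Bachmayr and Cohen (2017). Part (i) below differs from this approach by truncating the spectrum of $\Lambda$ at a different level in every step.

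**Lemma 2.** Let $J\ge1$ be an integer.

(i) For every $W\ge N_J$, the pair $\big(4\gamma JW,\ \prod_{j=1}^J(N_j/W)\big)$ is admissible.

(ii) If $\Sigma_i\succeq c\,\Sigma_i'$ on the support for some $c\in(0,1)$, then $\big(N_J,\ (1-c)^J/c\big)$ is admissible.

*Proof.* We omit the subscript $\Sigma$.

(i) Put $\lambda_j=N_j/W\le1$. Let $\Lambda_j$ be the part of $\Lambda$ with eigenvalues at most $\lambda_j$. Let $E_j$ be the span of $\Phi y$ and the eigenvectors of $\Lambda$ with larger eigenvalues. Since $\log\det(I+\Lambda)\le2\gamma$,

$$\dim E_j\le1+\frac{2\gamma}{\log(1+\lambda_j)}\le\frac{4\gamma}{\lambda_j}.$$

By (3), for each $j$ we have $z=z_j-\Lambda_jSz$ with some $z_j\in E_j$. Substituting these identities into each other gives

$$w=\sum_{j=1}^J(-1)^{j-1}(S-I)\Lambda_1S\cdots\Lambda_{j-1}S\,z_j+(-1)^J(S-I)\Lambda_1S\cdots\Lambda_{J-1}S\Lambda_J\,m .$$

The last term has norm at most $\lambda_1\cdots\lambda_J\|m\|$.

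The operator acting on $z_j$ is a polynomial of degree at most $j$ in the $p$ affine coordinates of $\Sigma$. It has at most $N_j$ operator coefficients, which do not depend on $\Sigma$. Let $V$ be the sum, over all $j$, of the images of $E_j$ under these coefficients. Then $V$ contains the first $J$ terms, and $\dim V\le\sum_j4\gamma N_j/\lambda_j=4\gamma JW$.

(ii) With $P=\Lambda(I+\Lambda)^{-1}$, equation (3) gives $z=m_{\Sigma'}-Pw$. Thus $w=(S-I)(m_{\Sigma'}-Pw)$. After $J$ substitutions, $w$ is a vector-valued polynomial of degree at most $J$ plus the remainder $((I-S)P)^Jw$. The coefficients of the polynomial span at most $N_J$ dimensions. The claim follows from $\|I-S\|\le1-c$ and $\|w\|\le\|z\|\le\|m\|/c$. ∎

### 3.2 Regret of Thompson Sampling

The next lemma extends the rank argument of Russo and Van Roy (2016) to approximate low rank. The approximation error is not multiplied by $\sqrt D$, which is needed for the sharp constant in (2).

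**Lemma 3.** Let $\psi$ and $w$ be jointly distributed vectors in a Hilbert space, where $\psi$ takes finitely many values and $w$ is square integrable. Let $\tilde\psi$ have the law of $\psi$ and be independent of $w$. For every subspace $V$ of dimension at most $D$,

$$\mathbb E\langle\psi,w\rangle\le\sqrt{D\,\mathbb E\langle\tilde\psi,w\rangle^2}+\sqrt{\mathbb E\|\psi\|^2\;\mathbb E\operatorname{dist}(w,V)^2}.$$

*Proof.* Let $A=\mathbb E\,\psi\psi^\star$ and write $\psi=A^{1/2}\chi$ with $\mathbb E\,\chi\chi^\star\preceq I$. Let $Q$ be the orthogonal projector onto $A^{1/2}V$, and let $w^\perp$ be the component of $w$ orthogonal to $V$. Then

$$\langle\psi,w\rangle=\langle Q\chi,A^{1/2}w\rangle+\langle A^{1/2}(I-Q)\chi,w^\perp\rangle .$$

Apply the Cauchy–Schwarz inequality to both terms, using $\mathbb E\|Q\chi\|^2\le D$, $\mathbb E\|A^{1/2}w\|^2=\mathbb E\langle\tilde\psi,w\rangle^2$ and $\mathbb E\|A^{1/2}(I-Q)\chi\|^2\le\operatorname{tr}A$. ∎

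From now on, $\Sigma$ is the true random tuple, and posterior quantities in round $t$ use the first $t-1$ evaluations. Let $\mathbb E_t$ be the expectation given these evaluations. Put $\bar\mu=\mathbb E_t\mu_\Sigma$ and $\delta_t=\mu_\Sigma(x_t)-\bar\mu(x_t)$.

**Lemma 4.** For every algorithm, $\mathbb E\|m_\Sigma\|^2\le4\gamma$ in each round, and $\sum_{t=1}^T\mathbb E\,\delta_t^2\le Cp\beta^2$.

*Proof.* See Appendix A. ∎

The proof of the theorem combines the decomposition of Russo and Van Roy (2014) with the information gained about a parameter, as in Neu et al. (2022). Here that parameter is $\Sigma$ alone.

**Theorem 5.** Under Assumption 1, Thompson sampling satisfies, for every admissible pair $(D,\rho)$,

$$R_T\le C\Big(\sqrt{\beta T\gamma}+\beta\sqrt{pDT}+\rho\,\gamma\sqrt T\Big).$$

*Proof.* Let $x_t^*$ maximize $f$ over $\mathcal X_t$. Given the past, $x_t$ has the law of $x_t^*$ and is independent of $(\Sigma,f)$. Hence $\mathbb E_tf(x_t)=\mathbb E_t\bar\mu(x_t^*)$. By (4), the conditional regret of round $t$ equals

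$$\mathbb E_t\big[f(x_t^*)-\mu_\Sigma(x_t^*)\big]+\mathbb E_t\big\langle\psi(x_t^*),\,w_\Sigma-\mathbb E_tw_\Sigma\big\rangle .$$

For the first term, let $Z=\max_{x\in\mathcal X_t}|f(x)-\mu_\Sigma(x)|/\sigma_{\Sigma'}(x)$, with $0/0=0$. Given $\Sigma$ and the past, each ratio is the modulus of a centered Gaussian with variance at most one. Thus $\mathbb E_te^{Z^2/4}\le\sqrt2\,e^\beta$, and Jensen's inequality gives $\mathbb E_tZ^2\le6\beta$. The first term is therefore at most $\big(6\beta\,\mathbb E_t\sigma^2_{\Sigma'}(x_t)\big)^{1/2}$.

For the second term, apply Lemma 3 with $\tilde\psi=\psi(x_t)$. Centering does not increase the mean squared distance to a subspace, so this term is at most

$$\sqrt{D\,\mathbb E_t\delta_t^2}+\rho\sqrt{\mathbb E_t\sigma^2_{\Sigma'}(x_t)\;\mathbb E_t\|m_\Sigma\|^2}.$$

Take expectations, sum over $t$ and apply the Cauchy–Schwarz inequality. With (5) and Lemma 4,

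$$R_T\le\big(\sqrt{6\beta}+2\rho\sqrt\gamma\big)\sqrt{3T\gamma}+\sqrt{Cp\beta^2DT}.\qquad∎$$

The algorithm does not depend on $(D,\rho)$, so the pair can be optimized in the analysis.

**Corollary 6.** Under Assumption 1, Thompson sampling satisfies:

(i) $R_T\le Cp\beta^2\sqrt{T\gamma}\,\exp\big(\tfrac12\sqrt{\log\gamma\,\log(p+1)}\big)$.

(ii) $R_T\le C_p\,\beta(\log\gamma)^{(p+1)/2}\sqrt{T\gamma}$.

(iii) If $\Sigma_i\succeq c\,\Sigma_i'$ on the support for some $c\in(0,1)$, then $R_T\le C\sqrt{\beta T\gamma}+C_{p,c}\,\beta(\log\gamma)^{p/2}\sqrt T$.

*Proof.* (i) In Lemma 2(i), take $J=\big\lceil\sqrt{\log\gamma/\log(p+1)}\,\big\rceil$ and $W=(p+1)^J$. Since $N_j\le(p+1)^j$ and $\gamma\le(p+1)^{J^2}$,

$$\rho\sqrt\gamma\le(p+1)^{-J(J-1)/2+J^2/2}=\sqrt W\le\sqrt{p+1}\,\exp\big(\tfrac12\sqrt{\log\gamma\,\log(p+1)}\big).$$

Moreover, $\sqrt J\le C\beta$.

(ii) Take $J=\lceil\log_2\gamma\rceil$ and $W=2N_J\le2(J+1)^p$, so that $\rho\le1/\gamma$.

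(iii) In Lemma 2(ii), take $J=\lceil c^{-1}\log(\gamma/c)\rceil$, so that again $\rho\le1/\gamma$. ∎

## 4. A Matching Lower Bound

The exponential term in Corollary 6(i) cannot be avoided. This is true even for a single task whose kernel weights are known up to a relative error $\varepsilon$. Hamidi and Bayati (2020) showed that adaptive designs amplify prior errors for linear Thompson sampling. The construction below applies to every algorithm.

An initial adaptive design reveals nothing about $\Sigma$. It nevertheless makes the posterior means for different $\Sigma$ point in many more than $\gamma$ directions. The algorithm must then search among these directions.

### 4.1 The Model

Fix $\varepsilon\in(0,1)$. All limits are taken as $p,\gamma\to\infty$ with

$$\log\log\gamma=o(\log p),\qquad\log p=o(\log\gamma),\qquad T\ge\gamma^3. \tag{6}$$

Let $q$ be the largest power of two not exceeding $p/(6\log\gamma)$. Let $k$ be the largest integer with $24kq^k\le\gamma$. Set

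$$J=\Big\lfloor\sqrt{k\big(1-4\log(3/\varepsilon)/\log q\big)}\Big\rfloor,\qquad n=q^k,\qquad M=nq^J .$$

Then $\log q\sim\log p$, $k\sim\log\gamma/\log p$ and $J\sim\sqrt k$.

Let $G=(\mathbb Z/2)^{\log_2q}$, and index the coordinates of $\mathbb R^n$ by $G^k$. The unknown parameter $\theta=(\eta,\omega)$ is uniform on $G^k\times G^J$. Given $\theta$, the following centered Gaussian layers are independent.

- **Mixing layers $l=1,\dots,k$.** The vectors $a_l,b_l\in\mathbb R^n$ are standard normal with $\operatorname{cov}(b_l,a_l)=\varepsilon R_l(\eta_l)$. Here $R_l(g)$ is the permutation matrix that adds $g$ to the $l$-th digit.
- **Auxiliary vectors.** The vectors $b_0,d_0,\dots,d_k\in\mathbb R^n$ are independent and standard normal.
- **Branching layers $j=1,\dots,J$.** The vector $A_j\in\mathbb R^{G^{j-1}}\otimes\mathbb R^n$ is standard normal, and $B_j\in\mathbb R^{G^j}\otimes\mathbb R^n$ satisfies
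$$\operatorname{cov}(B_j,A_j)=\varepsilon U_j,\qquad\operatorname{cov}(B_j)=2I+\varepsilon^2\tau_{j-1}U_jU_j^\top .$$
Here $U_j(e_g\otimes v)=e_{(g,\omega_j)}\otimes v$, $\tau_0=0$, and $\tau_j=q^{-j}/(1+3q^{-j})$ for $j\ge1$.

We check that this is an LMC with $u=1$. The matrices $R_l(g)$, $g\in G$, are commuting symmetric involutions with $q$ joint eigenspaces. Hence the covariance of $(a_l,b_l)$ is scalar on each of $2q$ fixed orthogonal subspaces, with values $1\pm\varepsilon$.

For a branching layer, take a pair of the same type on $\mathbb R^{G^j}\otimes\mathbb R^n$, coupled by adding $\omega_j$ to the $j$-th digit of $G^j$. Let $A_j$ be the block of the first vector in which this digit is zero. Let $B_j$ be the second vector plus an independent vector with covariance $I+\varepsilon^2\tau_{j-1}U_jU_j^\top$. The latter is scalar on $q$ further fixed subspaces.

Stack all underlying vectors into $h$. Then $\dim h\le\gamma^2$ and

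$$\operatorname{cov}(h)=\sum_{i=1}^H\Sigma_iP_i,\qquad\Sigma_i\in[1-\varepsilon,1+\varepsilon],\qquad H\le2qk+3qJ+1\le p,$$

with fixed, mutually orthogonal projectors $P_i$. Define $f(x)=\langle x,h\rangle$ on the ball $\|x\|^2\le\gamma/T$, so that $k_i(x,x')=\langle x,P_ix'\rangle$.

Take $\Sigma_i'=2$. The information gain is at most $\frac12\operatorname{tr}\Gamma_{\Sigma'}\le\gamma$, and $\mathbb E[\sup|f|\mid\Sigma]\le\sqrt{2\gamma^3/T}\le\sqrt2$. All feasible sets below have at most $M+1\le T$ points. Thus Assumption 1 holds with $\beta=\log T$.

### 4.2 The Initial Design

Any functional $\langle x,h\rangle$ can be measured with unit noise. To do so, offer the singleton $\{x/\sqrt N\}$ for $N=\lceil T\|x\|^2/\gamma\rceil$ rounds, and divide the sum of the observations by $\sqrt N$. The other components of these observations are independent noise. Vectors are measured coordinate-wise in an orthonormal basis.

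For a subspace $F\subset\mathbb R^n$, *restriction to $F$* means orthogonal projection of the tensor factor $\mathbb R^n$ onto $F$. The design has two stages.

**Stage 1.** Let $F_0=\mathbb R^n$. For $j=1,\dots,J-1$, measure

$$O_j=q^{-j/2}(B_j+A_{j+1})+\text{noise},\quad\text{restricted to }F_{j-1}.$$

Let $F_j\subset F_{j-1}$ consist of the vectors orthogonal to all $q^j$ blocks of $O_j$. Put $F=F_{J-1}$, which has codimension at most $q^J$.

**Stage 2.** Put $a_{k+1}=A_1$. For $l=k,k-1,\dots,0$, measure

$$o_l=b_l+Q_la_{l+1}+\kappa_l(I-Q_l)d_l+\text{noise}.$$

Here $Q_k$ projects onto $F$. For $l<k$, $Q_l$ projects onto the orthogonal complement of $\{R_{l+1}(g)o_{l+1}:g\in G\}$. The deterministic constants $\kappa_l\in[0,1]$ are specified in Appendix B.

The squared norms of all measured functionals sum to at most $3n(k+J)\le\gamma/4$. There are at most $\gamma^2\le T/4$ functionals. Hence the design takes at most $T/2$ rounds.

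Define the contractions

$$X_l(\eta)=Q_kR_k(\eta_k)Q_{k-1}\cdots R_{l+1}(\eta_{l+1})Q_l,\qquad X_k=Q_k .$$

**Lemma 7.** The data of the initial design are independent of $\theta$. Given $\theta$ and these data, the restriction of $B_J$ to $F$ is Gaussian with mean

$$e_\omega\otimes\Big(\varrho X_0(\eta)\xi+\sum_{l=1}^kc_lX_l(\eta)o_l\Big)$$

and covariance $2I-Z_\theta$. The numbers $\varrho>0$ and $c_l$ are deterministic, and $\varrho^2n\ge q^J$. The vector $\xi$ is a fixed multiple of $o_0$. It is standard normal and independent of the earlier readings. Finally, $Z_\theta\succeq0$ and $\|Z_\theta\|_F=o(1)$ uniformly.

*Proof.* See Appendix B. ∎

Let $\Pi$ project onto the orthogonal complement of all vectors $X_l(\eta)o_l$ with $l\ge1$ and $\eta\in G^k$. Put $v_\eta=\Pi X_0(\eta)\xi$, which lies in $F$. We call $\eta$ *good* if

$$\|v_\eta\|^2\ge n/2\quad\text{and}\quad\sum_{\eta'\in G^k}\langle v_\eta,v_{\eta'}\rangle^2\le qn^2 .$$

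**Lemma 8.** With probability $1-o(1)$, we have $\|\xi\|^2\le2n$ and a fraction $1-o(1)$ of all $\eta$ is good.

*Proof.* See Appendix C. ∎

### 4.3 Regret of an Arbitrary Algorithm

The last step follows the change of measure argument of Auer et al. (2002).

**Theorem 9.** Fix $\varepsilon\in(0,1)$ and assume (6). There is a problem that satisfies Assumption 1 with $u=1$, $H\le p$, $\beta=\log T$ and all weights in $[1-\varepsilon,1+\varepsilon]$, on which every algorithm has

$$R_T\ge\sqrt{T\gamma}\,\exp\Big(\big(\tfrac12-o(1)\big)\sqrt{\log p\,\log\gamma}\Big).$$

*Proof.* Set

$$\Delta=\frac{\sqrt{M/T}}{q},\qquad s=\frac{\Delta}{\varrho\sqrt n}\le\Delta q^{-J/2}=\frac{\sqrt{n/T}}{q}.$$

After the initial design, the feasible set stays fixed. It contains $0$ and, for each $g\in G^J$ and each good $\eta$, the point $x_{g,\eta}$ with

$$f(x_{g,\eta})=s\,\big\langle e_g\otimes v_\eta/\|v_\eta\|,\ B_J\big\rangle .$$

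These points have squared norm $2s^2\le\gamma/T$, so they belong to $\mathcal X$.

The regret is nonnegative on every path. We may therefore condition on initial data for which the event of Lemma 8 holds. By Lemma 7, $\theta$ is still uniform. For $\theta=(\eta',\omega)$, the conditional mean of $f$ is

$$\mu_\theta(x_{g,\eta})=s\varrho\,\mathbf 1\{g=\omega\}\,\langle v_\eta,v_{\eta'}\rangle/\|v_\eta\| .$$

Consequently, every feasible $x$ satisfies

$$|\mu_\theta(x)|\le\sqrt2\,\Delta,\qquad\frac1M\sum_\theta\mu_\theta(x)^2\le\frac{2q\Delta^2}{M}=\frac2{qT}. \tag{7}$$

If $\eta'$ is good, then $\mu_\theta(x_{\omega,\eta'})\ge\Delta/\sqrt2$. Since $0$ is feasible,

$$\mathbb E\max_xf(x)\ge\mathbb E\max_x\mu_\theta(x)\ge(1-o(1))\,\Delta/\sqrt2 .$$

It remains to show that $\mathbb Ef(x_t)\le o(\Delta)$ in every remaining round. Given $\theta$, the values of $f-\mu_\theta$ are centered Gaussians with variance at most $2s^2$. Their expected maximum is at most $2s\sqrt{\log(M+1)}=o(\Delta)$. It thus suffices to bound $\mathbb E\mu_\theta(x_t)$.

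Let $\mathbb P_\theta$ be the law of the remaining rounds. Let $\tilde{\mathbb P}_\theta$ be this law when $Z_\theta$ is replaced by zero, and let $\mathbb P_0$ be the law when the mean is replaced by zero as well. The divergence between Gaussians with equal means and covariances $2I-Z_\theta$ and $2I$ is $O(\|Z_\theta\|_F^2)$. Hence $\mathbb P_\theta$ and $\tilde{\mathbb P}_\theta$ have total variation distance $o(1)$.

Under $\mathbb P_0$ and $\tilde{\mathbb P}_\theta$, the centered part of the restricted vector $B_J$ has the same law. Conditioning on it, the chain rule and (7) give

$$\frac1M\sum_\theta\mathrm{KL}(\mathbb P_0\,\|\,\tilde{\mathbb P}_\theta)\le\frac1{2M}\sum_\theta\mathbb E_0\sum_t\mu_\theta(x_t)^2\le\frac1q .$$

By Pinsker's inequality, the average total variation distance between $\mathbb P_\theta$ and $\mathbb P_0$ is $o(1)$. Using (7) again,

$$\mathbb E\mu_\theta(x_t)\le\frac1M\sum_\theta\mathbb E_0|\mu_\theta(x_t)|+o(\Delta)\le\Delta\sqrt{2q/M}+o(\Delta)=o(\Delta).$$

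At least $T/2$ rounds remain, so eventually $R_T\ge T\Delta/4=\sqrt{Tn}\,q^{J/2}/(4q)$. The claim follows from $n\ge\gamma/(24(k+1)q)$, from $J\log q\sim\sqrt{\log p\,\log\gamma}$, and from $\log(kq)=o(\sqrt{\log p\,\log\gamma})$. ∎

Under (6), with $T\le\gamma^{O(1)}$ and $\beta=\log T$, every polynomial in $p$ and $\beta$ is $\exp\big(o(\sqrt{\log p\,\log\gamma})\big)$. Corollary 6(i) and Theorem 9 then give (2). If $\Sigma$ is revealed, only the first term in the proof of Theorem 5 remains, and the regret on the same problem is $O(\sqrt{T\gamma\log T})$. The additional factor is therefore caused entirely by the unknown weights.

## 5. Conclusion

We determined the worst-case cost of unknown co-regionalization matrices, up to lower-order terms in the exponent. The transported posterior means lie close to a subspace of controlled dimension, and Thompson sampling exploits this without modification. A construction with the same trade-off between dimension and accuracy shows that no algorithm does better.

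The lower bound uses feasible sets that depend on earlier observations, so the price may be smaller on a domain that is fixed from the start. The upper bound uses the information gain of the nominal kernel and requires exact samples from the hyper-posterior. Future work could address the exact exponent when $p$ is a fixed power of $\gamma$, and parameters that enter the kernel nonlinearly.

## Appendix A. Proof of Lemma 4

For $S\succeq0$, let $\mathbb P_S$ be the law of the history under the kernel $\langle\varphi(\cdot),S\varphi(\cdot)\rangle$, with the algorithm held fixed. The selection rules cancel in likelihood ratios. With $\Gamma=\Phi^\star S\Phi$ and $\tilde\Gamma=\Phi^\star\tilde S\Phi$, we therefore have

$$\log\frac{d\mathbb P_S}{d\mathbb P_{\tilde S}}=\frac12\log\frac{\det(I+\tilde\Gamma)}{\det(I+\Gamma)}-\frac12y^\top\big[(I+\Gamma)^{-1}-(I+\tilde\Gamma)^{-1}\big]y. \tag{8}$$

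**First claim.** Take $S=S_\Sigma$ and $\tilde S=2S$. For $g\ge0$,

$$\frac{1+2g}{1+g}\le1+g,\qquad\frac1{1+g}-\frac1{1+2g}\ge\frac{g}{2(1+g)^2}.$$

Also, $\|m_\Sigma\|^2\le\langle z_\Sigma,Sz_\Sigma\rangle=y^\top\Gamma(I+\Gamma)^{-2}y$. Hence (8) is at most $\gamma-\frac14\|m_\Sigma\|^2$. Its expectation under $\mathbb P_S$ is nonnegative, which proves the claim.

**Second claim.** We bound the information about $\Sigma$ by a covering argument, following Yang and Barron (1999). The operators $S_\Sigma$ form a set of operator-norm diameter at most one in an affine space of dimension at most $p$. This set has a $1/T$-net with at most $(1+2T)^p$ elements.

Add $I/T$ to each element of the net. Every $S=S_\Sigma$ then has a shifted element with $S\preceq\tilde S\preceq S+2I/T$. For this pair, (8) is at most $\frac12\operatorname{tr}(\tilde\Gamma-\Gamma)\le1$. Let $\mathbb Q$ be the uniform mixture of the laws $\mathbb P_{\tilde S}$. Then

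$$I(\Sigma;\text{history})\le\mathbb E\,\mathrm{KL}(\mathbb P_{S_\Sigma}\|\mathbb Q)\le p\log(1+2T)+1 .$$

Let $\mathcal K_t$ be the divergence of the law of $y_t$ given $\Sigma$, the past and $x_t$ from its law given only the past and $x_t$. The difference of the means of these two laws is $\delta_t$. By the chain rule, $\sum_t\mathbb E\mathcal K_t=I(\Sigma;\text{history})$.

The Borell–TIS inequality states that the supremum of a centered Gaussian process with variances at most $v$ exceeds its mean by $r$ with probability at most $e^{-r^2/(2v)}$. Applied to $\sup|f|+|\epsilon_t|$ given $\Sigma$, it yields

$$\mathbb P\big(|y_t|>\sqrt\beta+1+r\big)\le e^{-r^2/4}.$$

Clip $y_t$ to $[-b,b]$, where $b=\sqrt\beta+1+2\sqrt{\log T}\le4\sqrt\beta$. The clipping error has second moment at most $4/T$. By Pinsker's inequality, the two means of the clipped variable differ by at most $b\sqrt{2\mathcal K_t}$. Thus $\mathbb E\delta_t^2\le4b^2\,\mathbb E\mathcal K_t+8/T$, and summing over $t$ proves the claim. ∎

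## Appendix B. Proof of Lemma 7

We condition on $\theta$ throughout. Each measurement is determined by the earlier readings, so the Gaussian conditioning formulas apply step by step.

**Stage 1.** We claim the following for $j=1,\dots,J$. Given $O_1,\dots,O_{j-1}$, the restrictions of $A_1$ and $B_j$ to $F_{j-1}$ are jointly Gaussian and centered, with

$$\operatorname{cov}(A_1)=\alpha_j^2I,\qquad\operatorname{cov}(B_j)=2I,\qquad\operatorname{cov}(B_j,A_1)=r_jU_j\cdots U_1 .$$

The numbers $\alpha_j\in[0,1]$ and $r_j$ are deterministic. For $j=1$, the claim holds with $\alpha_1=1$ and $r_1=\varepsilon$.

Assume the claim for some $j<J$, and restrict all vectors to $F_{j-1}$. Layer $j+1$ has not been measured yet. Hence $O_j$ is centered with covariance $(1+3q^{-j})I$, for every $\theta$. Moreover,

$$\operatorname{cov}(O_j,A_1)=q^{-j/2}r_jU_j\cdots U_1,\qquad\operatorname{cov}(B_{j+1},O_j)=q^{-j/2}\varepsilon U_{j+1}.$$

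After conditioning on $O_j$, every block of the means of $A_1$ and $B_{j+1}$ is a multiple of a block of $O_j$. These means vanish on restriction to $F_j$. The covariance of $B_{j+1}$ decreases by $\varepsilon^2\tau_jU_{j+1}U_{j+1}^\top$ and becomes $2I$. The other two covariances have the stated form with

$$\alpha_{j+1}^2=\alpha_j^2-\tau_jr_j^2,\qquad r_{j+1}=-\varepsilon\tau_jr_j .$$

This proves the claim. Since $q^{-j}/2\le\tau_j\le q^{-j}$,

$$\varepsilon^J2^{1-J}q^{-J(J-1)/2}\le|r_J|\le q^{-J(J-1)/2}. \tag{9}$$

**Stage 2.** Let $B$ be the restriction of $B_J$ to $F$, and let $Uv=e_\omega\otimes v$. Define

$$\kappa_k=\alpha_J,\qquad s_k=r_J,\qquad\kappa_{l-1}^2=1-\frac{\varepsilon^2}{2+\kappa_l^2},\qquad s_{l-1}=-\frac{\varepsilon s_l}{2+\kappa_l^2}.$$

We claim that, given all readings before $o_l$,

$$Q_la_{l+1}\sim\mathcal N(0,\kappa_l^2Q_l),\qquad\operatorname{cov}(B,Q_la_{l+1})=s_lUX_l(\eta).$$

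For $l=k$, this is the result of Stage 1.

Assume the claim for $l$. The vectors $b_l$ and $d_l$, and $a_l$ if $l\ge1$, are independent of the earlier readings, of $B$ and of $a_{l+1}$. Therefore

$$o_l\sim\mathcal N\big(0,(2+\kappa_l^2)I\big),\qquad\operatorname{cov}(B,o_l)=s_lUX_l(\eta).$$

If $l\ge1$, then after conditioning on $o_l$ the vector $a_l$ has mean $\varepsilon R_l(\eta_l)o_l/(2+\kappa_l^2)$ and covariance $\kappa_{l-1}^2I$. Its cross-covariance with $B$ is $\operatorname{cov}(B,a_l)=s_{l-1}UX_l(\eta)R_l(\eta_l)$. The projector $Q_{l-1}$ removes the mean for every value of $\eta_l$. This proves the claim for $l-1$.

**Conclusion.** No reading has a conditional law that depends on $\theta$, so the data are independent of $\theta$. Summing the updates of Stage 2 shows that $B$ has mean $\sum_{l=0}^kc_lUX_l(\eta)o_l$ with $c_l=s_l/(2+\kappa_l^2)$. Its covariance is $2I-Z_\theta$ with

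$$Z_\theta=\sum_{l=0}^k\frac{s_l^2}{2+\kappa_l^2}\,UX_l(\eta)X_l(\eta)^\top U^\top .$$

This matrix has rank at most $n$. Its norm is at most $r_J^2$, because $|s_{l-1}|\le|s_l|/2$. By (9) and $J^2\sim k$,

$$\|Z_\theta\|_F^2\le q^{k-2J(J-1)}=o(1).$$

Finally, put $\xi=\operatorname{sign}(s_0)\,o_0/\sqrt{2+\kappa_0^2}$ and $\varrho=|s_0|/\sqrt{2+\kappa_0^2}$. By (9), $\varrho\ge(\varepsilon/3)^{k+J}q^{-J(J-1)/2}$. Since $J\le k$, the definition of $J$ gives

$$\varrho^2n\ge(\varepsilon/3)^{4k}\,q^{k-J(J-1)}\ge q^J.\qquad∎$$

## Appendix C. Proof of Lemma 8

Condition on all readings before $o_0$. The matrices $\Pi$ and $X_0(\eta)$ are then fixed, while $\xi$ is standard normal. For large parameters,

$$r:=\sum_{l=0}^k\operatorname{rank}(I-Q_l)\le q^J+kq\le\sqrt n,\qquad\operatorname{rank}(I-\Pi)\le\sum_{l=1}^kq^{k-l}\le\frac{2n}q .$$

**First condition.** Applying an orthogonal projector to a contraction lowers its squared Frobenius norm by at most the corank of the projector. The nonnegative variable $\|\xi\|^2-\|v_\eta\|^2$ therefore has mean at most $r+2n/q=o(n)$. Moreover, $\|\xi\|^2/n\to1$ in probability. By Markov's inequality, $\|v_\eta\|^2\ge n/2$ with probability $1-o(1)$, uniformly in $\eta$.

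**Second condition.** Let $R_\eta=R_k(\eta_k)\cdots R_1(\eta_1)$, which is translation by $\eta$ on $G^k$. These $n$ matrices are orthogonal to each other in the Frobenius inner product, and each has squared norm $n$. Removing the projectors $Q_l$ one at a time shows that $X_0(\eta)-R_\eta$ has nuclear norm at most $r$.

Fix $\eta$ and put $Y_{\eta'}=X_0(\eta)^\top\Pi X_0(\eta')$. Then $\langle v_\eta,v_{\eta'}\rangle=\xi^\top Y_{\eta'}\xi$, and

$$\mathbb E\langle v_\eta,v_{\eta'}\rangle^2\le(\operatorname{tr}Y_{\eta'})^2+2\|Y_{\eta'}\|_F^2\le2\langle\Pi X_0(\eta),R_{\eta'}\rangle_F^2+2r^2+2n .$$

By Bessel's inequality, $\sum_{\eta'}\langle\Pi X_0(\eta),R_{\eta'}\rangle_F^2\le n^2$. Hence $\mathbb E\sum_{\eta'}\langle v_\eta,v_{\eta'}\rangle^2\le6n^2$, and the second condition fails with probability at most $6/q$.

The expected fraction of indices that are not good is thus $o(1)$. A further application of Markov's inequality completes the proof. ∎
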